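# A short proof of dose monotonicity in robust response-guided dosing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha, Kotas, and Ghate proved that robust optimal doses increase with disease severity when the distribution of a finitely supported dose-response parameter lies in an interval uncertainty set. Their finite-horizon model has additive dynamics, a continuous decreasing convex dose-response, and continuous increasing convex disutilities. We give a short, self-contained proof that never constructs a worst-case distribution. The proof also dispenses with their assumption that the response is monotone in the parameter. An example shows that the theorem fails for general convex uncertainty sets.

**Keywords:** response-guided dosing; robust Markov decision processes; monotone policies

## 1 Background and motivation

In response-guided dosing (RGD), a patient is examined before each treatment session, and the dose is chosen in light of the findings. It is natural to expect that a sicker patient should receive at least as large a dose. Kotas and Ghate [7] confirmed this for a stochastic dynamic program (DP) with convex dose-response and disutilities, where the probability mass function (pmf) of a dose-response parameter is known. Sinha, Kotas, and Ghate [10] extended the conclusion to a robust DP, in the sense of [6, 8], where each component of this pmf is only known to lie in an interval. This extension, their Theorem 3.2, is our subject.

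The difficulty is that monotonicity of doses rests on a decreasing differences property, which a maximum over pmfs need not preserve. The proof in [10] therefore eliminates the maximum. It sorts the parameter values, defines a switching index, builds a candidate pmf, checks its feasibility by cases, and verifies its optimality. An extra assumption, that the response is monotone in the parameter, makes this one pmf worst at every state and dose. The argument of [7] is then repeated. We know of no proof that takes another route. Parts of this one can be replaced by citations, to the construction of Givan et al. [5] and to the reduction of Bäuerle and Glauner [1] for uncertainty sets with a stochastically largest element. Doing so leaves the same steps to be proved elsewhere, and it still needs the extra assumption.

We keep the maximum. Our observation is that *the extra cost of a worse disease condition is itself a worst-case expectation*, and that the quantity being averaged decreases with dose. This is identity (3) below. It compares two disease conditions at one and the same dose, so the worst-case pmf is free to change with the dose. The extra assumption thus becomes unnecessary. No formula for the worst-case pmf is needed either: it suffices to know that it cannot be improved by moving mass between two points.

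The tools behind this observation are classical. That a worst-case pmf in an interval set depends only on the ranking of the outcomes is known from [5], and is an instance of Edmonds' greedy algorithm [4]. Equivalently, the worst-case expectation is additive on similarly ordered outcomes [2, 9]. We prove the version we need in Claim 1, by a standard exchange argument whose last line uses the same centering device as [10]. Claim 2 is the usual convexity induction, as in [1, 7, 10], and the passage from decreasing differences to monotone minimizers is due to Topkis [11]. Dziewulski and Quah [3] develop a general theory of monotone decisions under multiple priors. Our contribution is the shorter argument through (3) and the weaker hypothesis that it permits. The proof in Section 3 invokes none of these papers. Section 4 discusses the worst-case pmf, and Section 5 presents a counterexample for general convex sets.

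## 2 Review of the robust model

Throughout, "increasing" and "decreasing" are meant in the weak sense. Treatment lasts for sessions $t=1,\dots,T$. The disease condition $x_t$ lies in an interval $X_t\subseteq\mathbb R$, and larger values are worse. A dose $d_t\in D\triangleq[0,\bar d]$ leads to the condition $x_{t+1}=x_t+f(d_t;\theta)$, where the random parameter $\theta$ belongs to a finite set $\Omega\subset\mathbb R$. Each dose incurs a disutility $c(d_t)$, and the final condition incurs $h(x_{T+1})$. The functions $f(\cdot;\theta)$, $c$, and $h$ are real-valued and continuous.

We require that $x+f(d;\theta)\in X_{t+1}$ for all $x\in X_t$, $d\in D$, and $\theta\in\Omega$. The formulation in [10] is the case where all $X_t$ equal one compact interval. We let the intervals vary, or be unbounded, because a compact interval is not invariant under any nonzero shift.

For $p,u\in\mathbb R^\Omega$, write $p\cdot u\triangleq\sum_{\theta}p(\theta)u(\theta)$. Let $\varphi(u)$ denote the result of applying a scalar function $\varphi$ to each component of $u$, and let $f_d$ be the vector with components $f(d;\theta)$. Given bounds $p_L,p_H\in\mathbb R^\Omega$, the interval uncertainty set and its worst-case expectation are

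$$
\mathcal P\triangleq\{\text{pmfs } p \text{ on }\Omega:\ p_L\le p\le p_H\},\qquad M[u]\triangleq\max_{p\in\mathcal P}\ p\cdot u .
$$

We assume that $\mathcal P$ is nonempty. It is compact, so the maximum is attained. As a maximum of averages, $M$ is increasing and convex, and $|M[u]-M[v]|\le\max_\theta|u(\theta)-v(\theta)|$. The robust Bellman's equations are $J_{T+1}=h$ and

$$
Q_t(x,d)\triangleq c(d)+M\big[J_{t+1}(x+f_d)\big],\qquad J_t(x)=\min_{d\in D}Q_t(x,d),\qquad x\in X_t,\ \ t=1,\dots,T. \tag{1}
$$

A dose that attains this minimum is called optimal at $x$ in session $t$. Three assumptions are made in [10].

**Assumption 2.1** (Dose-response). *For each $\theta\in\Omega$, the map $d\mapsto f(d;\theta)$ is convex and decreasing.*

**Assumption 2.2** (Disutilities). *Both $c$ and $h$ are convex and increasing.*

**Assumption 2.3** (Ordered responses). *For each $d\in D$, the map $\theta\mapsto f(d;\theta)$ is decreasing.*

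**Theorem 2.4** (Theorem 3.2 in Sinha, Kotas, and Ghate). *If Assumptions 2.1–2.3 hold, then in every session an optimal dose can be chosen as an increasing function of the disease condition.*

## 3 Monotonicity with respect to disease condition

The following result contains Theorem 2.4 and does not require Assumption 2.3.

**Theorem 3.1.** *Consider the robust DP (1) with a nonempty interval uncertainty set, and suppose Assumptions 2.1 and 2.2 hold. Then, in every session $t$, a smallest and a largest optimal dose exist at each $x\in X_t$, and both are increasing in $x$.*

**Proof of Theorem 3.1:** We establish three claims. Only the first uses the form of $\mathcal P$.

**Claim 1:** Let $y\in\mathbb R^\Omega$, and let $p\in\mathcal P$ attain $M[y]$. Then $p$ attains $M[\varphi(y)]$ for every increasing function $\varphi$.

**Proof of Claim 1:** Take $q\in\mathcal P$ with $q\ne p$. Among the points where $q>p$, let $\alpha$ be one with the largest value of $y$. Every point $\beta$ where $q<p$ has $y(\beta)\ge y(\alpha)$. Otherwise, moving a little of the mass of $p$ from $\beta$ to $\alpha$ would increase $p\cdot y$, and would keep $p$ in $\mathcal P$ because both altered components move toward those of $q$. Thus $y\le y(\alpha)$ where $q>p$, and $y\ge y(\alpha)$ where $q<p$. Since $p$ and $q$ have equal total mass,

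$$
(q-p)\cdot\varphi(y)=\sum_{\theta\in\Omega}\big(q(\theta)-p(\theta)\big)\big(\varphi(y(\theta))-\varphi(y(\alpha))\big)\le0, \tag{2}
$$

as no term of the sum is positive.

**End of Proof of Claim 1.**

**Claim 2:** Each $Q_t$ is continuous, and each $J_t$ is continuous, increasing, and convex.

**Proof of Claim 2:** The function $J_{T+1}=h$ has these three properties. Suppose $J_{t+1}$ does. Then $J_{t+1}(x+f(d;\theta))$ is continuous in $(x,d)$ and increasing in $x$. It is also convex in $(x,d)$, being an increasing convex function of a convex function. Applying $M$ and adding $c$ preserve these properties, so $Q_t$ has them too. The minimum in (1) is therefore attained, and $J_t$ is increasing. It is continuous because $Q_t$ is uniformly continuous on $K\times D$ for each compact $K\subseteq X_t$. It is convex because, for $d,d'$ optimal at $x,x'$ and $\lambda\in[0,1]$,

$$
J_t(\lambda x+(1-\lambda)x')\le Q_t\big(\lambda(x,d)+(1-\lambda)(x',d')\big)\le\lambda J_t(x)+(1-\lambda)J_t(x').
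$$

**End of Proof of Claim 2.**

**Claim 3:** For $x^-\le x^+$ in $X_t$, the difference $Q_t(x^+,d)-Q_t(x^-,d)$ is decreasing in $d$.

**Proof of Claim 3:** The functions $z\mapsto J_{t+1}(x^++z)$ and $z\mapsto J_{t+1}(x^-+z)$ are increasing on the set of values taken by $f$. So is their difference

$$
g(z)\triangleq J_{t+1}(x^++z)-J_{t+1}(x^-+z),
$$

because $J_{t+1}$ is convex. Fix $d$, and let $p$ attain $M[f_d]$. By Claim 1, this same $p$ attains $M[\varphi(f_d)]$ when $\varphi$ is any of these three functions. Hence

$$
Q_t(x^+,d)-Q_t(x^-,d)=p\cdot g(f_d)=M\big[g(f_d)\big]. \tag{3}
$$

The right side is decreasing in $d$, since $f_d$ is decreasing in $d$ while $g$ and $M$ are increasing.

**End of Proof of Claim 3.**

By Claim 2, the optimal doses at each condition form a nonempty compact set, which has a smallest and a largest element. Suppose $a$ is optimal at $x^-$, $b$ is optimal at $x^+\ge x^-$, and $a>b$. Optimality and Claim 3 give

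$$
0\le Q_t(x^+,a)-Q_t(x^+,b)\le Q_t(x^-,a)-Q_t(x^-,b)\le0 .
$$

So $b$ is also optimal at $x^-$, and $a$ is also optimal at $x^+$. Thus $a$ is not the smallest optimal dose at $x^-$, and $b$ is not the largest at $x^+$. Neither extreme dose can therefore drop as the condition moves from $x^-$ to $x^+$.

**End of Proof of Theorem 3.1.**

## 4 Structure of the worst-case pmf

The construction in [10] has a computational benefit: under Assumptions 2.1–2.3, one pmf is worst for all $t$, $x$, and $d$. This also follows from Claims 1 and 2. Under these assumptions, $J_{t+1}(x+f(d;\theta))$ is an increasing function of $y(\theta)\triangleq-\theta$. Hence any pmf in $\mathcal P$ with the smallest mean is always worst, and (1) reduces to the DP with that pmf.

Without Assumption 2.3 there may be no such pmf. For instance, let $D=[0,1]$ and $\Omega=\{1,2\}$, with $f(d;1)=-2d$ and $f(d;2)=-1$. Let $\mathcal P$ contain all pmfs, and let $h$ be strictly increasing and convex. In the last session, the unique worst-case pmf is concentrated on $\theta=1$ for $d<1/2$ and on $\theta=2$ for $d>1/2$. Theorem 3.1 covers such crossing dose-response curves, whereas Theorem 2.4 does not.

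The proof of Theorem 3.1 uses only one feature of $\mathcal P$ beyond its being a nonempty compact set of pmfs. For each $y$, some pmf must be worst for all increasing functions of $y$ simultaneously. The theorem therefore holds for every such set with this feature. Zhong and Ye [12, Section 5.1] study a condition of this kind under the name order compatibility, and note that $\ell_1$ balls of pmfs satisfy it.

## 5 A numerical example

Convexity of the uncertainty set is not enough, even under all of Assumptions 2.1–2.3. Take $T=1$, $D=[0,1]$, $X_1=[2,4]$, $X_2=[0,6]$, and $\Omega=\{1,2,3\}$, with

$$
f_d=(2,\ 1-d,\ -2),\qquad c(d)=d/2,\qquad h(x)=\max\{x,\ 2x-4\}.
$$

All three assumptions hold. Replace $\mathcal P$ by the line segment joining the pmfs $(0,1,0)$ and $(1/2,0,1/2)$. The maximum over this segment is attained at an endpoint, so

$$
Q_1(2,d)=d/2+\max\{3-d,\ 2\},\qquad Q_1(4,d)=d/2+\max\{6-2d,\ 5\}.
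$$

The unique optimal dose is $1$ at $x=2$, but only $1/2$ at $x=4$. For the sicker patient, doses above $1/2$ bring no gain, because the worst case then switches to a pmf under which the drug has no effect. Claim 1 rules out this dependence on the disease condition for interval sets.

The example does not decide whether doses are monotone for the entropy or maximum likelihood sets mentioned in [10]. We have also not addressed the separate question, treated in Theorem 4.2 of [10], of how optimal doses vary with the width of the intervals.
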